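# How Many Informative Rules Survive Subsumption? The Exact Exponent for Independent Equiprobable Attributes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The ITRULE algorithm ranks probabilistic rules by the J-measure, and its displayed output omits any rule that is outranked by a more general one. We ask how many informative rules can survive this subsumption test. Fix the prior probability of a right-hand side, and let it depend in an arbitrary way on independent attributes, each with $m$ equally likely values. We prove that the largest possible number of surviving rules with at least $\tau$ bits of information is $\tau^{-\sigma+o(1)}$ as $\tau\to0$, where $\sigma=(\sqrt m+1)/(\sqrt m-1)$. No limit is placed on the number of attributes or on the order of the rules. For binary attributes the exponent is $3+2\sqrt2$. For independent attributes with any other fixed common distribution on a finite alphabet, the count remains polynomial in $1/\tau$. The upper bounds rest on an inequality of Bessel type for conjunctions that score at least as well as all their generalizations.**

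*Index Terms*—**Complex interpolation, J-measure, redundant rules, rule induction, subsumption.**

## I. A Statement of the Problem

Suppose that an analyst asks for every rule which supplies at least $\tau$ bits about some outcome. The answer can be arbitrarily long, even when the outcome is a copy of one attribute. Adding an irrelevant fair binary condition to a good rule only halves its J-measure, so each new attribute contributes new rules to the list.

Smyth and Goodman [1, Sec. VIII] deal with such rules by *subsumption*: a rule is withheld when a more general rule ranks above it. They treat this as a matter of display. Does it actually bound the length of the list? If so, how quickly must the information of the remaining rules fall with their rank?

Some assumption is needed, since duplicating an attribute duplicates its rules. We assume that the left-hand attributes are independent and identically distributed, as in a full factorial table with a common alphabet. The outcome may depend on them in any way, with or without noise. We will see that the list then has polynomial length in $1/\tau$, however many attributes there are. For equiprobable values we determine the exponent exactly.

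Section II reviews related work and Section III states the main result. Section IV presents the underlying inequality, which is proved in the Appendix. Sections V and VI derive the upper and lower bounds.

## II. Background on Redundant Rules

Comparing a rule with its generalizations is now standard. Versions of the test appear in the minimum improvement constraint of Bayardo *et al.* [2], the optimal rule sets of Li [3], and Hämäläinen's Kingfisher algorithm [4]. A survey is given in [5]. This work supplies pruning criteria and significance tests. Other work constructs small representations from which supports or rules can be deduced [6], [7]. We know of no earlier bound on the number of surviving rules in terms of their score alone.

The closest mathematical precedent concerns parities. A function bounded by 1 has at most $1/\tau$ squared Fourier coefficients of size at least $\tau$, by Parseval's identity [8]. Conjunctions are not orthogonal, so this argument does not count them. Compression theorems for decision lists [9] also give bounds independent of the number of attributes, but they select terms to approximate a given formula. Here we must count all surviving rules of an arbitrary outcome.

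Several of our tools are borrowed. Differentiating an interpolation inequality at an endpoint goes back to Hirschman [10]. Lemma A.2 is a relative of the weighted Shearer inequalities of Friedgut [11]. Passing to a "spread" family and sampling its ground set is familiar from the work of Alweiss *et al.* [12]. The lower bound uses the location of the large Taylor coefficients of powers of a Blaschke factor, studied in detail by Szehr and Zarouf [13].

## III. The Information Content of Unsubsumed Rules

Let $Y_1,\dots,Y_n$ be independent attributes with a fixed common distribution on a finite alphabet. All values have positive probability, and the largest probability is $p<1$. Call the distribution *regular* if it is fair binary or if $p\le1/3$. Every equiprobable distribution is regular.

A *condition* $\ell$ is an event $Y_i=y$, with probability $p_\ell$ and indicator $1_\ell$. A *conjunction* $C$ is a possibly empty set of conditions on distinct attributes. Its order is $|C|$ and its probability is $P(C)$. Its subsets are its generalizations.

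Fix a right-hand side $X=x$ with prior probability $q\in(0,1)$, and put

$$f=\Pr(X=x\mid Y_1,\dots,Y_n)-q,\qquad b(C)=E[f\mid C].$$

The J-measure of the rule "if $C$ then $X=x$" is $J(C)=P(C)\,\phi(b(C))$, where

$$\phi(b)=(q+b)\log_2\frac{q+b}{q}+(1-q-b)\log_2\frac{1-q-b}{1-q}.$$

The rule is *unsubsumed* if $J(T)\le J(C)$ for all $T\subseteq C$.

Let $N(\tau)$ be the supremum of the number of unsubsumed rules with $J(C)\ge\tau$, over all $n$ and all outcomes with prior $q$. Let $N_k(\tau)$ be the same quantity for rules of order at most $k$. Constants and $o(1)$ terms below may depend on $q$ and on the attribute distribution, but never on $n$ or $f$.

As an example, let $X$ be the majority vote of a large odd number $n$ of fair bits. A rule that fixes $t$ votes in favor has J-measure asymptotically proportional to $2^{-t}t^2/n$, which peaks at $t=3$. Thus $\binom n3$ rules survive, and $N(\tau)$ is at least of order $\tau^{-3}$. The worst case is considerably larger.

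*Theorem 1:* Let
$$\sigma=\frac{1+\sqrt p}{1-\sqrt p}.$$
The following hold as $\tau\to0$.

i) If the distribution is regular, then $N(\tau)=\tau^{-\sigma+o(1)}$.

ii) For every distribution, $N(\tau)\le\tau^{-\sigma'+o(1)}$ with $\sigma'=\sigma\,(1+\ln3/\ln(1/p))$. Also $N_k(\tau)\le\tau^{-\sigma+o(1)}$ for each fixed $k$.

iii) For every distribution and every $\sigma''<\sigma$, there are $k$ and $c>0$ such that $N_k(\tau)\ge c\,\tau^{-\sigma''}$ for all small $\tau$.

For fair binary, equiprobable ternary and equiprobable quaternary attributes, the exponents are $3+2\sqrt2$, $2+\sqrt3$ and $3$. In terms of rank, the $K$th best unsubsumed rule over fair bits carries at most $K^{-(3-2\sqrt2)+o(1)}$ bits, and this exponent cannot be improved.

## IV. The Basis for the Bound: An Inequality for Records

Since $\phi$ is nearly quadratic at zero, we first study the score $P(C)b(C)^2$, which is a chi-squared measure. A small premium $\lambda$ per condition will later absorb the difference between the two scores.

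For $\lambda\ge1$ and any function $f$ of the attributes, define

$$a(C)=\lambda^{|C|}\sqrt{P(C)}\;E[f\mid C],\qquad r=\lambda\sqrt p,\qquad s=\frac{1+r}{1-r}.$$

Call $C$ a *record* if $|a(T)|\le|a(C)|$ for all $T\subseteq C$.

*Theorem 2:* Put $\theta=1$ if the distribution is regular, and $\theta=1/3$ otherwise. There is a $\lambda_0\in(1,p^{-1/2})$, depending only on the distribution, such that for $1\le\lambda\le\lambda_0$, every $n$, and every $f$ with $|f|\le1$,

$$\sum_{C\text{ a record}}\big(\theta^{|C|}a(C)^2\big)^{s}\le1. \tag{1}$$

The proof is in the Appendix. For fair bits and $\lambda=1$ the theorem reads

$$\sum_{C\text{ a record}}\big(P(C)\,E[f\mid C]^2\big)^{3+2\sqrt2}\le1,$$

with equality for $f=1$. The examples of Section VI show that the sum is unbounded for any smaller exponent.

We will need an expansion of $f$. Put $\eta_\ell=(1_\ell-p_\ell)/\sqrt{p_\ell}$ and $\hat f(S)=E[f\prod_{\ell\in S}\eta_\ell]$ for each conjunction $S$. Then

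$$\sum_S\hat f(S)^2=Ef^2,\qquad E[f\mid C]=\sum_{S\subseteq C}\frac{\hat f(S)}{\sqrt{P(S)}}. \tag{2}$$

For one attribute the first identity says that $(Ef)^2+\operatorname{Var}f=Ef^2$. It extends to $n$ attributes because a tensor product of Hilbert space isometries is an isometry. The second identity follows from $1_\ell/p_\ell=1+\eta_\ell/\sqrt{p_\ell}$.

## V. On the Number of Unsubsumed Rules

We now deduce the upper bounds in Theorem 1. Fix $\lambda\in(1,\lambda_0]$. The ratio $\phi(b)/b^2$ extends to a continuous positive function on $[-q,1-q]$, so

$$c_1b^2\le\phi(b)\le c_2b^2$$

for positive constants $c_1,c_2$. Put $\Lambda=\sqrt{c_2/c_1}$.

Let $C$ be unsubsumed, with $J(C)\ge\tau$. For all $T\subseteq C$,

$$\sqrt{P(T)}\,|b(T)|\le\Lambda\sqrt{P(C)}\,|b(C)|. \tag{3}$$

Choose a *core* $C'\subseteq C$ that maximizes $|a(C')|$, taking $C'=C$ when possible. The core is a record, and

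$$a(C')^2\ge a(C)^2\ge\tau/c_2. \tag{4}$$

By (3), $\lambda^{|C\setminus C'|}\le\Lambda$. Hence $|C\setminus C'|$ is at most a constant $h$.

We claim that each record is the core of at most $L$ such rules, where $L$ depends on $\lambda$ but not on $n$, $f$ or $\tau$.

By (3), $|b(T)|\le\Lambda|b(C)|$ for all $T\subseteq C$. Since $\phi(b)/b^2$ has a positive limit at zero, there is a constant $b_0>0$ such that (3) holds with $\lambda$ in place of $\Lambda$ whenever $|b(C)|\le b_0$. In that case $C$ is its own core.

Suppose, then, that $C\ne C'$, so that $|b(C)|>b_0$. For $\ell\in C\setminus C'$, the subsumption test gives

$$\phi(b(C\setminus\{\ell\}))\le p\,\phi(b(C)).$$

These two values of $\phi$ differ by at least $(1-p)c_1b_0^2$. By uniform continuity, $|b(C)-b(C\setminus\{\ell\})|$ is bounded below by a positive constant.

Apply the second identity in (2) to the function $g$ obtained from $f$ by fixing the conditions of $C'$. Some $S\subseteq C\setminus C'$ containing $\ell$ must have $|\hat g(S)|\ge\epsilon$, for a constant $\epsilon>0$. By the first identity, at most $h/\epsilon^2$ conditions lie in sets $S$ of order at most $h$ with such a coefficient. Since $C\setminus C'$ consists of at most $h$ of these conditions, the claim follows.

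Combining the claim with (1) and (4) gives

$$N_k(\tau)\le L\,(c_2\theta^{-k}/\tau)^{s}\qquad\text{for every }k. \tag{5}$$

Finally, $J(C)\ge\tau$ implies $p^{|C|}\ge\tau/c_2$. Hence $N(\tau)=N_k(\tau)$ for $k=\lfloor\ln(c_2/\tau)/\ln(1/p)\rfloor$. Since $s\to\sigma$ as $\lambda\to1$, (5) proves part ii) and the upper bound in part i).

## VI. On the Tightness of the Bound

We prove part iii), which also completes part i). In this section $\lambda=1$, so $r=\sqrt p$ and $s=\sigma$. The majority example used a polynomial of degree one whose damped values peak at $t=3$. We seek polynomials that peak as late as possible relative to their degree.

*Lemma 1:* For every $\sigma''<\sigma$ there are positive integers $k,d$ with $k/d>\sigma''$, and a real polynomial $Q$ of degree at most $d$, such that $Q(0)=0$ and

$$r^t|Q(t)|<r^k|Q(k)|\qquad(t=0,\dots,k-1). \tag{6}$$

*Proof:* Choose a positive integer $M$ with $sM/(M+1)>\sigma''$, and let

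$$g(z)=\Big(\frac{z-r}{1-rz}\Big)^{M}\frac{1-r}{1-rz}.$$

Then $g(1)=1$ and $g'(1)=Ms+r/(1-r)>Ms$. At all other points of the unit circle, $|g|<1$.

For some $\rho<1$ we have

$$\max_{|z|=\rho}|g(z)|<\rho^{Ms}. \tag{7}$$

Indeed, near $z=1$ the derivative of $\ln|g|$ with respect to $\ln|z|$ exceeds $Ms$, and on the rest of the unit circle $|g|$ is bounded away from 1. Any $\rho$ close enough to 1 therefore works.

For an integer $h\ge2$, put $d=(M+1)h$. The function $zg(z)^h$ is a polynomial of degree less than $d$ divided by $(1-rz)^d$. Hence

$$zg(z)^h=\sum_{t\ge0}r^tQ(t)z^t$$

for a polynomial $Q$ of degree less than $d$, with $Q(0)=0$.

By (7) and Cauchy's estimate, the coefficients with $t\le Msh$ are exponentially small in $h$. Cauchy's estimate on a circle of radius between 1 and $1/r$ shows that, for a large constant $B$, the coefficients with $t>Bh$ have total modulus $o(1)$ as $h\to\infty$. All the coefficients sum to 1, so for large $h$ one of them has modulus at least $1/(2Bh+2)$. The first index $k$ at which the modulus is largest therefore exceeds $Msh$. This $k$ satisfies (6), and $k/d>\sigma''$. ∎

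To turn $Q$ into an outcome, let $\ell_i$ say that $Y_i$ takes a fixed most probable value, and put $\psi_i=(1_{\ell_i}-p)/(1-p)$. Write $Q(t)=\sum_{j=1}^d\gamma_j\binom tj$, and set

$$w_n=n^{-d/2}\sum_{j=1}^d\gamma_j\sum_{|S|=j}\ \prod_{i\in S}\psi_i .$$

The products are orthogonal, so $\|w_n\|_2=O(1)$. For every $C\subseteq\{\ell_1,\dots,\ell_n\}$ we have $E[w_n\mid C]=n^{-d/2}Q(|C|)$.

We must replace $w_n$ by a bounded function. Let $\mathcal P_k$ be the span of the indicators of conjunctions of order at most $k$. A standard consequence of hypercontractivity [8, Ch. 10] is that $\|v\|_2\le K_k\|v\|_1$ for all $v\in\mathcal P_k$, where $K_k$ depends only on $k$ and the attribute distribution. Thus $v\mapsto E[w_nv]$ has norm $O(1)$ on $\mathcal P_k\subseteq L^1$. By the Hahn–Banach theorem there is an $f_n$ with $\|f_n\|_\infty=O(1)$ and $E[f_nv]=E[w_nv]$ for all $v\in\mathcal P_k$. In particular $Ef_n=0$.

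For a small constant $\epsilon>0$, define the outcome by $\Pr(X=x\mid Y_1,\dots,Y_n)=q+\epsilon f_n$. Its prior is $q$. For $C\subseteq\{\ell_1,\dots,\ell_n\}$ of order $t\le k$,

$$J(C)=(c_3+o(1))\,n^{-d}\,r^{2t}Q(t)^2\qquad(n\to\infty), \tag{8}$$

with $c_3>0$. By (6), for large $n$ all $\binom nk$ of these rules of order $k$ strictly outrank all their generalizations. Their J-measures are of order $n^{-d}$. Taking $n$ proportional to $\tau^{-1/d}$ gives $N_k(\tau)\ge c\,\tau^{-k/d}$, which proves part iii).

The construction also shows that it matters which generalizations are tested. Take $Q(t)=t(t-k+1)$ and $d=2$, for any $k\ge2$. By (8) there are $\binom nk$ rules with J-measure of order $n^{-2}$, each of which has zero information once any single condition is dropped. A test against immediate generalizations alone therefore admits no polynomial bound.

## VII. Conclusion

For a right-hand side of fixed prior and independent equiprobable attributes, subsumption forces the ranked list of rules to obey a power law. The worst-case exponent depends only on the alphabet size and is approached by rules of bounded order. The exact exponent is also determined for biased attributes with $p\le1/3$. For nonregular distributions and unrestricted order, we have only placed it between $\sigma$ and $\sigma'$. Closing that gap, and weakening the independence assumption, remain open.

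## Appendix

*Proof of Theorem 2 (Section IV):*

Put $\delta=1/s$ and $\kappa=1-\delta=2r/(1+r)$. Define

$$\alpha(\omega)=\Big(\frac{1+r\omega}{1+r}\Big)^2,\qquad\beta(\omega)=-\Big(\frac{1-\omega}{1+r}\Big)^2,\qquad\gamma(\omega)=\kappa\omega\Big(1-\frac{1-r}{2}\,\omega\Big).$$

Direct calculation gives $r(\alpha+\beta)=\gamma$ and

$$|\alpha|+r|\beta|=1\ \text{ on }|\omega|=1,\qquad\alpha(1)=1,\quad\alpha'(1)=\kappa,\quad\beta(1)=\beta'(1)=0. \tag{9}$$

Let $r_\ell=\lambda\sqrt{p_\ell}\le r$ and $e_\ell=\lambda1_\ell/\sqrt{p_\ell}=\lambda\eta_\ell+r_\ell$, so that $a(T)=E[f\prod_{\ell\in T}e_\ell]$. Assign a complex number to each attribute, and write $\omega_\ell$ for the number assigned to the attribute of $\ell$. Expanding

$$F_C(\omega)=E\Big[f\prod_{\ell\in C}\big(\alpha(\omega_\ell)e_\ell+r_\ell\beta(\omega_\ell)\big)\Big]$$

in two ways gives

$$F_C(\omega)=\sum_{T\subseteq C}a(T)\prod_{\ell\in T}\alpha(\omega_\ell)\prod_{\ell\in C\setminus T}r_\ell\beta(\omega_\ell) \tag{10}$$

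$$\phantom{F_C(\omega)}=\sum_{S\subseteq C}\hat f(S)\prod_{\ell\in S}\lambda\alpha(\omega_\ell)\prod_{\ell\in C\setminus S}\frac{r_\ell}{r}\gamma(\omega_\ell). \tag{11}$$

The first lemma contains the only analytic use of the record property.

*Lemma A.1:* Let $\mathcal R$ be a set of records on the same set of attributes, and choose $\rho_i\in(0,1]$ for each of these attributes. There is an $\omega$ with $|\omega_i|=\rho_i$ such that

$$\|(F_C(\omega))_{C\in\mathcal R}\|_{2s}\ge\|(a(C))_{C\in\mathcal R}\|_{2s}\prod_i\rho_i^\kappa .$$

*Proof:* Write $A$ for the norm on the right, and assume $A>0$. Let $M$ be the maximum of the left side over $|\omega_i|=\rho_i$. Choose a real vector $\xi$ of norm 1 in the dual of $\ell^{2s}$ with $\sum_C\xi_Ca(C)=A$, and put

$$\Phi(z)=\sum_C\xi_CF_C\big((\rho_i^z)_i\big).$$

This function is entire and bounded on $0\le\operatorname{Re}z\le1$.

When $\operatorname{Re}z=0$, (9), (10) and the record property give $|F_C|\le|a(C)|$, so $|\Phi|\le A$. When $\operatorname{Re}z=1$, we have $|\Phi|\le M$. The three-lines theorem gives $|\Phi(t)|\le A^{1-t}M^t$ for $0\le t\le1$.

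By (9) and (10), $\Phi(0)=A$ and $\Phi'(0)=A\kappa\sum_i\ln\rho_i$. Comparing derivatives at $t=0$ yields $\kappa\sum_i\ln\rho_i\le\ln(M/A)$. ∎

The second lemma converts estimates for individual sets into a bound on a sum. Define $v(\pi)=1-(1-\pi)^\kappa$.

*Lemma A.2:* Let $\mu(S)$ and $B_V$ be nonnegative numbers indexed by subsets of a finite set. Suppose that for every $V$ and all $(\pi_i)\in(0,1]^V$,

$$B_V\prod_{i\in V}\pi_i^\kappa\le\sum_{S\subseteq V}\mu(S)\prod_{i\in V\setminus S}v(\pi_i). \tag{12}$$

Then $\big(\sum_VB_V^s\big)^\delta\le\sum_S\mu(S)$.

*Proof:* Assume $Z=\sum_VB_V^s>0$, and let $\nu(V)=B_V^s/Z$. Order the ground set. Let $\pi_i(V)$ be the probability under $\nu$ that $i$ is included, given agreement with $V$ on all earlier elements. Take it to be zero if the conditioning event is null. Then

$$\nu(V)=\prod_{i\in V}\pi_i(V)\prod_{i\notin V}(1-\pi_i(V)).$$

Apply (12) with these probabilities to each $V$ in the support of $\nu$. Multiply by $\prod_{i\notin V}(1-\pi_i)^\kappa=\prod_{i\notin V}(1-v(\pi_i))$ and sum over $V$. The left side becomes $\sum_VB_V\nu(V)^\kappa=Z^\delta$. On the right, the coefficient of $\mu(S)$ is at most

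$$\sum_{V\supseteq S}\ \prod_{i\in V\setminus S}v(\pi_i(V))\prod_{i\notin V}\big(1-v(\pi_i(V))\big)=1.$$

The sum equals 1 because it is the total probability of a sequential procedure that always includes the elements of $S$, and includes each other $i$ with probability $v(\pi_i)$. ∎

We now distinguish two cases, each with its own ground set of *items*.

*Case i) The distribution is not fair binary.* Items are conditions. Put $\mu(S)=\hat f(S)^2$ for conjunctions $S$, and $\mu(S)=0$ otherwise. Set
$$u=\tfrac14,\qquad c=1,\qquad D=1+\kappa/18.$$

*Case ii) The distribution is fair binary.* Items are attributes, coded as $\chi_i=\pm1$. Put $\mu(S)=E[f\prod_{i\in S}\chi_i]^2$. Set
$$u=\tfrac12,\qquad c=2^\kappa-1,\qquad D=1+\kappa/27.$$

In both cases $\sum_S\mu(S)=Ef^2\le1$. Define

$$H(\omega)=\kappa\Big|1-\frac{1-r}{2}\,\omega\Big|^2(1-2\delta|\omega|^2),\qquad G=\max_{|\omega|\le1/2}\big(c\lambda^2|\alpha(\omega)|^2+H(\omega)\big).$$

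*Lemma A.3:* For all $\lambda\ge1$ sufficiently close to 1, we have $\theta GD<1$. In case ii), also $H>\lambda^2|\alpha|^2$ on $|\omega|\le1/2$.

*Proof:* By continuity it suffices to take $\lambda=1$. For fixed $|\omega|$, the expression defining $G$ is convex in $\operatorname{Re}\omega$. We may therefore take $\omega=t\in[-\frac12,\frac12]$. Note that

$$H(t)/\kappa\le\exp\big(-(1-r)t-2\delta t^2\big)\le e^{(1-r^2)/8}. \tag{13}$$

Hence $GD\le(1+e^{1/8})\cdot\frac{19}{18}<3$, which settles nonregular distributions.

Next suppose that $p\le1/3$, so $r\le r_0=1/\sqrt3$. It is enough to show $G<1-\kappa/18$, that is,

$$\frac{1-\alpha(t)^2}{\kappa}-\frac{H(t)}{\kappa}>\frac1{18}. \tag{14}$$

For $t\le0$, put $w=1/(1+r)$. Using $\alpha(t)\le w^2$ and (13), the left side is at least
$$\tfrac12(1+w+w^2+w^3)-e^{(1-r^2)/8}.$$
On $(0,r_0]$ the derivative of this expression in $r$ is less than $-0.68+0.17<0$. Its value at $r_0$ exceeds $0.058>1/18$.

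For $t\ge0$, write $\alpha(t)^2=(1-\kappa(1-t)/2)^4$. Then $(1-\alpha^2)/\kappa$ decreases with $r$ and $H/\kappa$ increases, so it suffices to check $r=r_0$. Expansion gives, on $[0,\frac12]$,

$$\alpha(t)^2+H(t)\le0.894+0.064t-0.036t^2+0.291t^3<0.954<1-\kappa/18 .$$

This proves (14).

In case ii), $r=1/\sqrt2$. The quartic $c\,\alpha(t)^2+H(t)$ has positive coefficients. In order of increasing degree they are less than $0.920$, $0.016$, $0.008$, $0.213$ and $0.017$. Thus $G<0.958<1-\kappa/27$, and $GD<1$. Finally, $H>0.65$ and $|\alpha|^2<0.40$ on $|\omega|\le1/2$. ∎

Choose $\lambda_0$ by Lemma A.3. For a set $V$ of items, let $\mathcal R_V$ be the set of records whose item set is $V$, and put

$$A_V=\Big(\sum_{C\in\mathcal R_V}|a(C)|^{2s}\Big)^{\delta}.$$

In case i), $\mathcal R_V$ has at most one member.

*Lemma A.4:* For $|V|=k$ and all $(\pi_i)\in(0,1]^V$,

$$(u^\delta G)^{-k}A_V\prod_{i\in V}\pi_i^\kappa\le\sum_{S\subseteq V}\mu(S)u^{-|S|}\prod_{i\in V\setminus S}v(\pi_i). \tag{15}$$

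*Proof:* Assume $\mathcal R_V$ is nonempty, and denote the right side by $\Sigma$. Lemma A.1 gives an $\omega$ with $|\omega_i|^2=\pi_i/4$ and

$$\|(F_C(\omega))_{C\in\mathcal R_V}\|_{2s}^2\ge A_V\,4^{-\kappa k}\prod_i\pi_i^\kappa .$$

It remains to bound this squared norm by $\Sigma\,(4^{-\kappa}u^\delta G)^k$. By convexity and Bernoulli's inequality,

$$v(\pi)=\kappa\int_0^\pi(1-t)^{-\delta}\,dt\ge\kappa\pi(1-\pi/2)^{-\delta}\ge\frac{\kappa\pi}{1-\delta\pi/2}.$$

Consequently,

$$|\gamma(\omega_i)|^2/v(\pi_i)\le H(\omega_i)/4. \tag{16}$$

In case i), apply the Cauchy–Schwarz inequality to (11) and use (16):

$$|F_C(\omega)|^2\le\Sigma\prod_{i\in V}\Big(\frac{\lambda^2|\alpha(\omega_i)|^2}{4}+\frac{|\gamma(\omega_i)|^2}{v(\pi_i)}\Big)\le\Sigma\,(G/4)^k.$$

This is the required bound, since $4^{-\kappa}u^\delta=1/4$.

In case ii), $\eta_\ell=\pm\chi_i/\sqrt2$ and $r_\ell=r$. Consider the vector with entries

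$$E\Big[f\prod_{i\in S}\chi_i\Big]\,2^{|S|/2}\prod_{i\in V\setminus S}\sqrt{v(\pi_i)}\qquad(S\subseteq V).$$

Its squared Euclidean norm is $\Sigma$. By (11), the values $F_C(\omega)$ for all $2^k$ conjunctions on $V$ are obtained by applying to it the tensor product of the maps

$$T_i(x_0,x_1)=\Big(\frac{\gamma(\omega_i)}{\sqrt{v(\pi_i)}}\,x_0\pm\frac{\lambda\alpha(\omega_i)}{2}\,x_1\Big)_{\pm}.$$

A unit vector $(\xi_+,\xi_-)$ in the dual of $\ell^{2s}$ satisfies $|\xi_++\xi_-|^2\le2^\delta$ and $|\xi_+|^2+|\xi_-|^2\le1$. Duality, (16), the parallelogram law and $H>\lambda^2|\alpha|^2$ therefore give

$$\|T_i\|_{2\to2s}^2\le\tfrac14\sup_\xi\big(H|\xi_++\xi_-|^2+\lambda^2|\alpha|^2|\xi_+-\xi_-|^2\big)$$

$$\le\tfrac14\big(2^\delta(H-\lambda^2|\alpha|^2)+2\lambda^2|\alpha|^2\big)\le2^\delta G/4=4^{-\kappa}u^\delta G.$$

Since $2s\ge2$, Minkowski's inequality bounds the $\ell^2\to\ell^{2s}$ norm of a tensor product by the product of the norms. This gives the required bound. ∎

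We can now prove the theorem. Let $Z_k(f)$ be the part of the sum (1) that comes from records of order $k$. We show by induction on $k$ that $Z_k(f)\le1$ for all $n$ and all $|f|\le1$. For $k=0$ this is immediate.

Suppose that $k\ge1$ and $Z=Z_k(f)>1$. Define a probability distribution on $k$-sets of items by $\nu(V)=\theta^{ks}A_V^s/Z$.

Let $T$ be a nonempty conjunction, and let $f_T$ be $f$ with the conditions of $T$ fixed. For a conjunction $T'$ on the other attributes,

$$a_f(T\cup T')=a_{f_T}(T')\prod_{\ell\in T}r_\ell .$$

Thus, if $C\supseteq T$ is a record for $f$, then $C\setminus T$ is a record for $f_T$. Since $|f_T|\le1$, the induction hypothesis shows that the records containing $T$ contribute at most $r^{2s|T|}$ to $Z$. Moreover $r^{2s}\le e^{-4}<1/54$, because $\ln(1/r)\ge2(1-r)/(1+r)$. Summing over the two values of each attribute in case ii), we obtain for every set $T$ of items

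$$\nu\{V\supseteq T\}\le\begin{cases}(1/54)^{|T|}&\text{in case i),}\\(2/54)^{|T|}&\text{in case ii).}\end{cases} \tag{17}$$

Form a random set $W$ by keeping each item independently with probability $u$, and put $U=u^{-k}\nu\{V\subseteq W\}$. Then $EU=1$, and

$$EU^2=\sum_{V,V'}\nu(V)\nu(V')\,u^{-|V\cap V'|}=\sum_V\nu(V)\sum_{T\subseteq V}(u^{-1}-1)^{|T|}\,\nu\{V'\supseteq T\}.$$

By (17), this is at most $(1+1/18)^k$ in case i) and $(1+1/27)^k$ in case ii). In both cases $(EU^2)^\kappa\le D^k$. Hölder's inequality gives $1=(EU)^{1+\kappa}\le E[U^\delta]\,(EU^2)^\kappa$, so

$$E[U^\delta]\ge D^{-k}. \tag{18}$$

For fixed $W$, apply Lemma A.2 on the ground set $W$. Use the weights $\mu(S)u^{-|S|}$, and take $B_V=(u^\delta G)^{-k}A_V$ for $|V|=k$ and $B_V=0$ otherwise. Its hypothesis is (15), and its conclusion is

$$(ZU)^\delta\le(\theta G)^k\sum_{S\subseteq W}\mu(S)u^{-|S|}.$$

The last sum has expectation $\sum_S\mu(S)\le1$. By (18) and Lemma A.3, $Z^\delta\le(\theta GD)^k<1$. This contradicts $Z>1$ and completes the induction.

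It remains to combine the orders. Let $Z_*$ be the full sum in (1). Take the product of $M$ copies of $f$ on disjoint sets of attributes. Scores multiply, and a union of one record from each copy is a record of the product. The product has $nM+1$ possible rule orders, each contributing at most 1. Hence $Z_*^M\le nM+1$, and letting $M\to\infty$ gives $Z_*\le1$. ∎
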